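# How Much Can Randomization Help in a Metrical Task System?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a metrical task system with $k$ states and an arbitrary set of allowed tasks. Let $D$ be its optimal deterministic competitive ratio, and $R$ its optimal randomized ratio against an oblivious adversary. We prove that if the space is uniform, then $D-1=O(k(R-1))$, and that the factor $k$ is best possible. Uniformity cannot be dropped: on eleven states, with distances between $1$ and $\frac32$, there are systems with $R\to1$ and $D-1\ge\frac1{14}\sqrt{R-1}$. For a bounded number of states and bounded aspect ratio, this square root is the worst possible behavior.

Keywords: *Online Algorithms; Derandomization; Task Systems.*

## 1 Ice Cream, Excess, and Other Preliminaries

The ice cream problem of Chrobak and Larmore [7] has two states at distance 1 and two tasks, with cost vectors $(1,2)$ and $(4,2)$. Its optimal deterministic competitiveness is $\frac76$. Bein, Larmore, and Noga [2] report that its optimal randomized competitiveness is $\frac{11}{10}$.

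The two ratios are close, but mainly because most of the cost is the price of making ice cream, which nobody can avoid. The part due to ignorance of the future is the *excess* of the ratio over 1. Randomization reduces the excess from $\frac16$ to $\frac1{10}$. We ask how large this reduction can be for other sets of tasks. In particular, if a randomized algorithm is nearly as good as the offline optimum, must some deterministic algorithm be nearly as good too?

A *metrical task system* consists of a metric space $(M,d)$ of $k\ge2$ states and a set $\mathcal T$, possibly infinite, of tasks $\tau:M\to[0,\infty)$. Every finite sequence of tasks is a legal input. An algorithm at state $i$ which receives $\tau$ chooses a state $j$ and pays $d(i,j)+\tau(j)$. The system is *uniform* if all distances between distinct states are 1.

An online algorithm is *$C$-competitive* if its expected cost on every fixed input is at most $C\cdot\mathrm{OPT}$ plus a constant, where $\mathrm{OPT}$ is the offline optimum. Let $D$ and $R$ be the infima of the values $C\ge1$ achieved by deterministic and randomized algorithms, respectively.

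Borodin, Linial, and Saks [4] show that $D\le2k-1$ for every system, with equality if all tasks are allowed. If all tasks are allowed on a uniform space, then $R$ is asymptotic to $\ln k$; see [4, 10] and the refinements in [1, 2]. Burley and Irani [6] study a prescribed task set. For uniform spaces they give a polynomial-time deterministic algorithm of competitiveness $O(D\log k)$. Bubeck and Rabani [5] bound $D$ and $R$ in terms of the number of tasks.

The general derandomization results we know of give no bound on $D-1$ that vanishes with $R-1$. The theorem of Ben-David *et al.* [3] requires an algorithm that is competitive against an adaptive adversary. Cosson and Massoulié [8] replace a randomized algorithm by a uniform mixture of $\lceil k^2/\epsilon\rceil$ deterministic ones, losing a factor $1+\epsilon$. The resulting bound on the excess of one member of the mixture is at least $k^2$. A qualitative relative of our question, for automata, is studied in [9].

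In the next section we prove that **every uniform system satisfies $D-1=O(k(R-1))$** (Theorem 1). This is tight for every order of magnitude of $D-1$ (Theorem 2). The proof also gives a polynomial-time constant-factor estimate of $\min\{D-1,1\}$ for uniform systems with finitely many rational tasks. In Section 3 we show that on non-uniform spaces randomization can square the excess (Theorem 3). Up to a factor depending on $k$ and the aspect ratio, it can do no more (Theorem 4). Table 1 gives examples. All constants hidden by $O$, $\Omega$, and $\Theta$ are absolute. They are large, and we have not optimized them.

| System | $D-1$ | $R-1$ | Quotient |
|---|---|---|---|
| Ice cream | $1/6$ | $1/10$ | $5/3$ |
| Uniform, all tasks | $2k-2$ | $\Theta(\log k)$ | $\Theta(k/\log k)$ |
| Uniform, Theorem 2 | $\Theta(1/b)$ | $\Theta(1/(kb))$ | $\Theta(k)$ |
| Eleven states, Theorem 3 | $\ge\epsilon/8$ | $\le3\epsilon^2$ | unbounded |

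**Table 1. Excess without and with randomization**

We will let the adversary request any integer multiple $r\tau$, $r\ge0$, of an allowed task. This changes neither $D$ nor $R$. To serve $r\tau$, feed $r$ copies of $\tau$ to an algorithm for the original system, and use the cheapest state at which it serves them (stay put if $r=0$). This costs no more than that algorithm pays, and splitting the requests does not increase $\mathrm{OPT}$. In particular, we may assume that $\mathcal T$ contains the zero task.

A *word* is a finite sequence $v=\tau_1\cdots\tau_n$ of such requests, and $v^r$ is its $r$-fold repetition. We write
$$m(v)=\sum_t\min_z\tau_t(z),\qquad \bar v(z)=\sum_t\tau_t(z)-m(v),\qquad g(v)=\min_z\bar v(z).$$
We call $m(v)$ the *base cost* and $\bar v(z)$ the *surcharge* at $z$. The word *hits* $z$ if $\bar v(z)\ge1$. The *overhead* of a schedule on $v$ is its cost minus $m(v)$.

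Let $d_v(i,j)$ be the least cost of starting at $i$, serving $v$, and then moving to $j$. The *waste* of a schedule that serves $v$, starting at $i$ and ending at $j$, is its cost minus $d_v(i,j)$. Waste is non-negative. The waste on a word is at least the sum of the wastes on disjoint segments of it, and the cost of a schedule is at least $\mathrm{OPT}$ plus its waste. In a uniform space $d_v(i,j)\le m(v)+g(v)+2$, so
$$\text{waste}\ \ge\ \text{overhead}-g(v)-2. \tag{1}$$

## 2 The Anchor Algorithm

Throughout this section the space is uniform. Fix $0<\delta\le\frac12$. For tasks of $\mathcal T$ we make the following definitions.

- $\tau$ is *cheap* if $m(\tau)\le\frac1{4\delta}$.
- $\tau$ *threatens* a state $z$ if $\bar\tau(z)>\delta\, m(\tau)$.
- Cheap tasks $\sigma,\tau$ are *opposed* if $g(\sigma\tau)\ge2-\delta(1+m(\sigma\tau))$.
- A state $z$ is an *anchor* of a cheap task $\sigma$ if every cheap task that threatens $z$ is opposed to $\sigma$.

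Opposed tasks satisfy $g(\sigma\tau)\ge1$. Hence no task is opposed to itself, and no task threatens its own anchor. The system is *$\delta$-anchored* if some cheap task has an anchor, and every cheap task that is opposed to another has one.

On a $\delta$-anchored system, the *Anchor Algorithm* remembers a cheap task $\sigma$ and sits at an anchor $z$ of $\sigma$. It begins with any such pair, and handles a request $\tau\in\mathcal T$ as follows.

1. If $\tau$ is not cheap, serve it at its cheapest state and return to $z$.
2. If $\tau$ is cheap and does not threaten $z$, serve it at $z$.
3. Otherwise $\tau$ is opposed to $\sigma$. Move to an anchor of $\tau$, serve it there, and replace $\sigma$ by $\tau$.

**Lemma 1** *On a $\delta$-anchored system, the Anchor Algorithm is $(1+10\delta)$-competitive.*

*Proof:* Let $m$ be the base cost of the input, and let $\sigma_1,\dots,\sigma_n$ be the requests of the third kind. A request of the first kind costs at most $m(\tau)+2\le(1+8\delta)m(\tau)$. Every other request has service cost at most $(1+\delta)m(\tau)$. Thus the algorithm pays at most $(1+8\delta)m+n+1$.

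For any schedule, consider the number of moves between serving $\sigma_r$ and serving $\sigma_{r+1}$, plus half the surcharges paid on these two requests. Since they are opposed, this quantity is at least $1-\frac\delta2(1+m(\sigma_r\sigma_{r+1}))$. Summing over $r$ gives
$$\mathrm{OPT}-m\ \ge\ (n-1)(1-\tfrac\delta2)-\delta m .$$
Hence $n-1\le(1+\delta)\mathrm{OPT}-(1-\delta^2)m$. The algorithm therefore pays at most $(1+\delta)\mathrm{OPT}+9\delta m+2$, and $m\le\mathrm{OPT}$. $\square$

We now show that whenever the Anchor Algorithm does not apply, every randomized algorithm suffers as well. The following is a form of Yao's principle [12].

**Lemma 2** *Let $W$ be a random word, every value of which can be served from any state at cost at most $L$.*

(a) *If every deterministic online algorithm, from every start state, has expected waste at least $\ell$ on $W$, then $R-1\ge\ell/L$.*

(b) *If every such algorithm, from every start state, has waste at least $\ell$ on some value of $W$, then $D-1\ge\ell/L$.*

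*Proof:* For (a), concatenate $n$ independent copies of $W$. Given its random bits and the earlier copies, an algorithm is deterministic on the next copy. Its expected cost thus exceeds that of the optimum by at least $n\ell$, while $\mathrm{OPT}\le nL$. Let $n\to\infty$. For (b), choose the $n$ values one at a time against the algorithm. $\square$

We fix the constants
$$\alpha=\frac1{400},\qquad N=\frac3\alpha,\qquad \kappa=\frac1{6N}.$$

**Lemma 3** *If two requests satisfy $\kappa\le g(\sigma\tau)<2$, then*
$$R-1=\Omega\!\left(\frac{2-g(\sigma\tau)}{1+m(\sigma\tau)}\right).$$

*Proof:* Put $\Delta=g(\sigma\tau)$, $n=2\lceil8/(2-\Delta)\rceil$, and $K=12/\kappa$. Write $(\sigma\tau)^{n/2}=\tau_1\cdots\tau_n$. With probability $\frac12$, let $W$ be this word. Otherwise choose $t\in\{1,\dots,n\}$ uniformly, and let $W$ be $\tau_1\cdots\tau_t$ followed by the request $K\tau_t$. Every value of $W$ can be served at cost at most $(n+K)(1+m(\sigma\tau))$. By Lemma 2, it suffices to show that the expected waste is $\Omega(1)$.

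Let $a_t$ be the surcharge that a given algorithm pays at step $t$ of the alternating word. Call $t$ *exposed* if $a_t\ge\kappa/2$. Suppose that an exposed step is followed by $K\tau_t$, which the algorithm serves at $z$. If $\bar\tau_t(z)\ge\kappa/4$, the waste is at least 1 by (1). Otherwise, serving both requests at $z$ would have saved at least $\kappa/4$. So if at least $n/4$ steps are exposed, the expected waste is at least $\kappa/32$.

If fewer steps are exposed, then at least $n/2-1$ indices $t<n$ satisfy $a_t+a_{t+1}<\kappa\le\Delta$. For each of them the algorithm moves between steps $t$ and $t+1$. For every $t<n$, the movement between these steps plus $(a_t+a_{t+1})/2$ is at least $\Delta/2$, and it is at least 1 if there is a move. By (1), the waste on the whole alternating word is at least
$$(n-1)\frac\Delta2+\Big(\frac n2-1\Big)\Big(1-\frac\Delta2\Big)-\frac{n\Delta}2-2=\frac{n(2-\Delta)}4-3\ge1.\qquad\square$$

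The next lemma makes an algorithm move twice where one move would have sufficed.

**Lemma 4** *Let $g(uv)\le\kappa$. Suppose that a schedule for $(u^Nv^N)^3$ starts at a state $i$ with $\bar u(i)\ge\alpha$, and finishes the first $u^N$ at a state hit by $v$. Then its waste is at least $\frac12$.*

*Proof:* Let $x=u^Nv^N$, so that $g(x^3)\le3N\kappa=\frac12$. By (1), we may assume that the overhead is less than 3. The schedule then moves once during the first $u^N$, once during the first $v^N$, and at no other time. If it ends at $z$, its overhead is at least $2+2\bar x(z)$, whence $\bar x(z)<\frac12$. Going directly to $z$ has overhead at most $1+3\bar x(z)$. The waste is thus at least $1-\bar x(z)>\frac12$. $\square$

Fix parameters $0<\lambda\le1$ and $B\ge1$. A *volley* is a random word which takes finitely many values, each of base cost at most $B$, and which hits each state with probability at least $\lambda$. A word $u$ is *open* if $m(u)\le B$ and there is a volley $V$ such that $g(uV)\le\kappa$ always.

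For such $u$ and $V$, we call $(u^NV^N)^3$ the *trap* of $u$. It can be served at cost $O(B)$. The state of an online algorithm after the first $u^N$ does not depend on $V$. By Lemma 4, an algorithm starting at $i$ with $\bar u(i)\ge\alpha$ therefore wastes at least $\frac12$ on the trap, with probability at least $\lambda$.

**Lemma 5** *If some volley has only open values, then $R-1=\Omega(\lambda/B)$.*

*Proof:* Let $\mu_0$ be the distribution of the volley and $\mathcal V$ its support. Put $c_v(z)=\min\{\bar v(z),1\}$. Consider the zero-sum game in which the maximizer picks $v\in\mathcal V$, the minimizer picks $z\in M$, and the payoff is
$$\tfrac12c_v(z)+\tfrac12\mathbb E_{u\sim\mu_0}c_u(z).$$
Let $\gamma$ be its value, let $\mu_1$ and $q$ be optimal strategies of the two players, and let $\mu=\frac12(\mu_0+\mu_1)$. Then:

- $\mathbb E_{v\sim\mu}c_v(z)\ge\gamma$ for all $z$, with equality on the support of $q$.
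- $\mathbb E_{z\sim q}c_v(z)\le2\gamma$ for all $v\in\mathcal V$.
- A word drawn from $\mu$ hits each state with probability at least $\lambda/2$.

*Case 1: $\gamma\ge2\alpha$.* For each start state $i$, a word $u\sim\mu$ satisfies $\bar u(i)\ge\alpha$ with probability at least $\alpha$. Drawing $u$ and requesting its trap causes expected waste at least $\alpha\lambda/2$. Apply Lemma 2.

*Case 2: $\gamma<2\alpha$.* For $v\in\mathcal V$, let $G_v=\{z:c_v(z)\le\frac1{10}\}$. By Markov's inequality, $q(G_v)\ge\frac9{10}$. Request independent words $V_1,V_2,\dots$ drawn from $\mu$, and write $c_t=c_{V_t}$. Let $V_0\in\mathcal V$ be an arbitrary word, which is not requested.

We construct an offline schedule in rounds, the first of which starts at index 0. In a round starting at index $s$, draw $z$ and $z'$ independently from $q$ conditioned on $G_{V_s}$. Let $T$ and $T'$ be the first indices after $s$ whose words hit $z$ and $z'$, respectively. Put $S=\min\{T,T'\}$ and
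$$X=\sum_{s<t\le S}(c_t(z)-\gamma),\qquad X'=\sum_{s<t\le S}(c_t(z')-\gamma).$$
Let $(z^*,T^*)$ be $(z,T)$ if $X\le X'$, and $(z',T')$ otherwise. The schedule serves $V_s,\dots,V_{T^*-1}$ at $z^*$, and the next round starts at $T^*$. Since $z^*$ is determined at time $S\le T^*$, the index $T^*$ is a stopping time.

Condition on the history up to the start of the round. We have $\mathbb E(T^*-s)\le\mathbb E(T-s)+\mathbb E(T'-s)\le4/\lambda$. The overhead of the round, including the move that ends it, is at most
$$H=\tfrac1{10}+\sum_{s<t\le T^*}c_t(z^*).$$
By Wald's identity, $X$, $X'$, and $\sum_{S<t\le T^*}(c_t(z^*)-\gamma)$ all have mean zero. Therefore
$$\mathbb E\big[H-\gamma(T^*-s)\big]=\tfrac1{10}+\mathbb E\min\{X,X'\}=\tfrac1{10}-\tfrac12\mathbb E|X-X'|.$$

The state $z'$ is independent of $V_T$, so it lies outside $G_{V_T}$ with probability at most $\frac19$. The same holds for $z$ and $G_{V_{T'}}$. Thus $|c_S(z)-c_S(z')|\ge\frac9{10}$ with probability at least $\frac79$. In that event, one of the last two partial sums of $\sum_{s<t\le S}(c_t(z)-c_t(z'))$ has absolute value at least $\frac9{20}$. These partial sums form a martingale with final value $X-X'$, dominated by the integrable variable $S-s$. Doob's maximal inequality gives $\mathbb E|X-X'|\ge\frac9{20}\cdot\frac79=\frac7{20}$. Hence
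$$\mathbb E\big[H-\gamma(T^*-s)\big]\le-\tfrac3{40}.$$

Stop the input at the index $n$ that ends round $r$, and let $m$ be its base cost. Allowing for the initial move, and serving $V_n$ in $G_{V_n}$, we obtain
$$\mathbb E\,\mathrm{OPT}\le\mathbb E m+\gamma\,\mathbb E n-\tfrac{3r}{40}+2\le\frac{8Br}\lambda+2 .$$
An online algorithm that begins $V_t$ at state $y$ has overhead at least $c_t(y)$ on it. Both $y$ and the event $n\ge t$ are determined before $V_t$ is drawn. Its expected cost is thus at least $\mathbb Em+\gamma\,\mathbb En$. Letting $r\to\infty$ gives $R-1\ge3\lambda/(320B)$. $\square$

**Lemma 6** *If the system is not $\delta$-anchored, then $R-1=\Omega(\delta/k)$ and $D-1=\Omega(\delta)$.*

*Proof:* Take $\lambda=1/k$ and $B=2/\delta$. We may assume the following, since otherwise Lemma 3 gives $D-1\ge R-1=\Omega(\delta)$.

(i) Cheap tasks that are not opposed satisfy $g(\sigma\tau)<\kappa$.

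(ii) No two requests, each of base cost at most $B$, satisfy $\kappa\le g(\sigma\tau)\le2\kappa$.

We claim that if a cheap task $\sigma$ has no anchor, then every positive multiple $r\sigma$ of base cost at most $B$ is open. For each state $z$, choose a cheap task $\tau$ that threatens $z$ and is not opposed to $\sigma$. Let $s=\lceil1/\bar\tau(z)\rceil$ and $\tau_z=s\tau$. Then $\tau_z$ hits $z$, and $m(\tau_z)\le1/\delta+m(\tau)\le B$. So $\tau_z$, for uniformly random $z$, is a volley.

Now raise the multipliers of $\sigma$ and $\tau$ from $(1,1)$ to $(r,s)$, one unit at a time. The value of $g$ starts below $\kappa$, by (i), and at most doubles at each step. By (ii), it stays below $\kappa$. This proves the claim.

Since the system is not $\delta$-anchored, one of two cases occurs.

*Case 1: No cheap task has an anchor.* Construct the requests $\tau_z$ with $\sigma$ the zero task. Each is a positive multiple of a cheap task, so each is open by the claim. Lemma 5 gives the bound on $R$. A deterministic algorithm starting at $i$ wastes at least $\frac12$ on some value of the trap of $\tau_i$. Lemma 2(b) gives the bound on $D$.

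*Case 2: A task $\sigma$ without an anchor is opposed to some $\sigma'$.* Request $6\sigma'$, followed by the trap of $\sigma$. Suppose that the algorithm serves $6\sigma'$ at $i$. If $\overline{\sigma'}(i)\ge\frac12$, its waste is at least 1 by (1). Otherwise $\bar\sigma(i)\ge\frac12$, because $g(\sigma'\sigma)\ge1$. It then wastes at least $\frac12$ on the trap with probability at least $1/k$. Both bounds follow from Lemma 2. $\square$

Lemmas 1 and 6 suffice when $D$ is bounded. For large $D$ we use phases and marking, as in [4], but confined to two small sets of states.

**Lemma 7** *Let $1\le n\le k$ be an integer, and take $\lambda=n/k$ and $B=1$. If no volley has only open values, then $D\le1+6n/\kappa$.*

*Proof:* Call a word $x$ *light* if $m(x)+g(x)\le\kappa$. We need two observations.

First, there is a set $Q_0$ of $n$ states such that no open word hits all of $Q_0$. Otherwise, choosing such a word for a uniformly random $n$-set would give a volley with only open values.

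Second, if $u$ is light but not open, there is a set $Q_u$ of $n$ states such that no word $v$ with $uv$ light hits all of $Q_u$. Otherwise, the same random choice would show that $u$ is open.

The algorithm works in phases. Let $x$ be the current phase, including the current request. If $x$ is not light, serve the request at its cheapest state and end the phase. Until that happens, proceed as follows, using a fixed order of the states.

- As long as $x$ has always been open, use the first state of $Q_0$ not hit by $x$.
- When $x$ first fails to be open, put $u=x$ and use a cheapest state.
- Thereafter, writing $x=uv$, use the first state of $Q_u$ not hit by $v$.

Each state of $Q_0$, and each state of $Q_u$, accounts for at most one move and a surcharge less than 1. The overhead of a phase is therefore at most $4n+2\le6n$. In each completed phase, any schedule either moves or pays more than $\kappa$. The lemma follows. $\square$

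**Theorem 1** *There is an absolute constant $c$ such that every uniform metrical task system with $k$ states satisfies*
$$D-1\le c\,k\,(R-1).$$

*Proof:* Assume $D>1$, and let $\delta=\min\{\frac{D-1}{11},\frac12\}$. By Lemma 1, the system is not $\delta$-anchored. By Lemma 6, $R-1=\Omega(\delta/k)$. This proves the theorem if $D-1\le6/\kappa$.

Otherwise, let $n$ be the largest integer with $6n/\kappa<D-1$. Then $n\ge1$ and $n=\Omega(D-1)$. Also $n\le k$, since $D\le2k-1$. Lemmas 7 and 5 give $R-1=\Omega(n/k)$. $\square$

For tightness, we add a fixed charge to the standard paging example [11].

**Theorem 2** *For every $k\ge3$ and $b\ge\frac1{k-1}$, there is a uniform system with $k$ states and $k$ tasks such that $\frac1{4b}\le D-1\le\frac1b$ and $R-1\le\frac4{kb}$. In particular, $D-1\ge\frac k{16}(R-1)$.*

*Proof:* Let $\tau_i$ cost $b+1$ at state $i$ and $b$ elsewhere. Never moving is $(1+\frac1b)$-competitive. An adversary who always requests the task of the current state makes a deterministic algorithm pay at least $b+1$ per request. Any $k-1$ consecutive requests miss some state, so the optimum pays at most $b+\frac1{k-1}$ per request, up to an additive constant. This gives $D-1\ge\frac1{4b}$.

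The randomized algorithm draws a new random order of the states every $\lceil k/2\rceil$ requests. It occupies the first state whose task has not been requested since that draw. Each request forces a move with probability at most $2/k$, and the draws cause at most $2/k$ moves per request. The service cost is $b$ per request, which the optimum also pays. $\square$

**Corollary 1** *Given a uniform system with finitely many rational tasks, one can compute $\min\{D-1,1\}$ to within an absolute constant factor in polynomial time. In particular, one can decide in polynomial time whether $D=1$, which is equivalent to $R=1$.*

*Proof:* Let $\delta^*$ be the infimum of those $\delta\in(0,\frac12]$ for which the system is $\delta$-anchored, or $\frac12$ if there are none. Lemmas 1 and 6 give $\min\{D-1,1\}=\Theta(\delta^*)$. The definition of $\delta$-anchored involves polynomially many inequalities, each linear in $\delta$. To find $\delta^*$, test it at their breakpoints and once in each interval that the breakpoints determine. $\square$

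## 3 Further Results: Non-Uniform Spaces

On a non-uniform space, no function of $k$ can replace the factor $ck$ in Theorem 1.

**Theorem 3** *For every $0<\epsilon\le\frac1{30}$, there is a system with eleven states, four tasks, and distances in $[1,\frac32]$, such that $R\le1+3\epsilon^2$ and $D\ge1+\frac\epsilon8$.*

*Proof:* The states are $y_1,y_2,y_3$, the six states $x_{ij}$ with distinct $i,j\in\{1,2,3\}$, and $x_{01},x_{02}$. Two $x$-states are at distance $1+\epsilon$, and $d(x_{ij},y_j)=\frac32$. All other distances are 1.

For $0\le i\le3$, the *layer* $L_i$ consists of the states whose first subscript is $i$. The task $\tau_i$ costs 0 on $L_i$ and 3 elsewhere, except that $1/\epsilon$ is added to every entry of $\tau_0$. A round trip costs at most 3, so we may assume that every algorithm serves $\tau_i$ in $L_i$. Let $\Gamma$ be the base cost of the input plus the number of requests that differ from their predecessor. Then $\mathrm{OPT}\ge\Gamma$.

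The randomized algorithm moves to a nearest state of the requested layer. It breaks ties in favor of a $y$-state, and otherwise uniformly at random. Each move costs 1, except for moves between $x$-states, which cost $1+\epsilon$.

After such a move into a layer other than $L_0$, the algorithm is equally likely to be at either $x$-state of that layer. If the next layer is not $L_0$, it therefore reaches a $y$-state with probability $\frac12$. From then on it uses only $y$-states until $\tau_0$ is requested. So from one request of $\tau_0$ to the next, the expected number of moves between $x$-states is at most $2+1$, counting the return to $L_0$. Since $\tau_0$ is requested at most $\epsilon\Gamma$ times, the expected cost is at most $(1+3\epsilon^2)\Gamma+O(1)$. This bounds $R$, and it is also an upper bound on $\mathrm{OPT}$.

Against a deterministic algorithm, request $\tau_j$ when it is at $x_{ij}$, and $\tau_0$ when it is at a $y$-state. Apart from its ends, the input splits into pieces of two kinds:

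- A move between $x$-states. This costs $1+\epsilon$ and adds 1 to $\Gamma$.
- A move from $x_{ij}$ to $y_j$, followed by $\tau_0$. This costs at least $\frac52+\frac1\epsilon$ and adds $2+\frac1\epsilon$ to $\Gamma$.

In both cases the cost is at least $1+\frac\epsilon4$ times the increase of $\Gamma$. Thus $D\ge(1+\frac\epsilon4)/(1+3\epsilon^2)\ge1+\frac\epsilon8$. $\square$

These systems satisfy $D-1\ge\frac1{14}\sqrt{R-1}$. We now show that the exponent $\frac12$ is the right one.

**Theorem 4** *Every metrical task system with $k$ states and distances in $[1,\Lambda]$ satisfies*
$$D-1\le84\,k(k+1)\,2^{k/2}\sqrt{\Lambda(R-1)}.$$

*Proof:* Assume $D>1$. Put $\delta=\frac{D-1}{28k}\le\frac1{14}$ and $L=8\Lambda/\delta$. Let $\mathrm{opt}(v)=\min_{i,j}d_v(i,j)$, which is superadditive under concatenation. Call $v$ *short* if $\mathrm{opt}(v)\le L$.

Given $\phi:M\to\mathbb R$ and a word $u$, let $\phi_u(i)=\min_j\{d_u(i,j)+\phi(j)\}$. This is a work function [7], computed backwards in time. It is 1-Lipschitz, and hence
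$$\phi_u(i)+m(\tau)\le\phi_{\tau u}(i)\le\phi_u(i)+\tau(i). \tag{2}$$
For a step that starts at $i$ and serves $\tau$ at $j$, define its *loss before $u$* to be
$$d(i,j)+\tau(j)+\phi_u(j)-\phi_{\tau u}(i)\ \ge0.$$
Consider a schedule for $v$ from $i$ to $j$, and take the loss of each step before the remainder of $v$. These losses sum to the cost of the schedule plus $\phi_\emptyset(j)-\phi_v(i)$.

A step is *safe* if its loss before every short word is at most $\delta$. A non-empty set $S$ of states is *closed* if, from each state of $S$ and for each short request, there is a safe step into $S$.

*Part 1: There is no closed set, for any $\phi$.* Suppose that $S$ is closed. We construct a deterministic algorithm of competitiveness less than $D$. It cuts the input into windows, each consisting of a maximal short word and one more request. It serves that last request at a cheapest state and returns to $S$.

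Within the short part, let the algorithm be at $i\in S$, let $\tau$ be the request, and put $a=\bar\tau(i)$. If $a\le\delta m(\tau)$, it stays. By (2), the loss is at most $\delta m(\tau)$.

Otherwise, put $r=\lceil3\delta/a\rceil$ and $s=\lceil4\Lambda/a\rceil\ge r$. Either $s=1$ or $s\le8\Lambda/a$, so both $s\tau$ and $r\tau$ are short. A schedule attaining $\phi_{s\tau}(i)$ serves $s\tau$ at a state $z$ with $s\bar\tau(z)\le2\Lambda$, so $\bar\tau(z)\le a/2$. Serving $r\tau$ at $z$ as well shows that staying at $i$ for $r\tau$ has loss at least $ra/2>\delta$ before $s\tau$. A safe step into $S$ for $r\tau$ therefore leads to some $j\ne i$. The algorithm serves $\tau$ at $j$.

If $r=1$, this step has loss at most $\delta$ before any short word. If $r\ge2$, then $ra\le6\delta$, and (2) shows that the loss is at most $\delta+ra\le7\delta$. In all cases, the loss of a step is at most $7\delta$ times its cost.

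Let $X$ be the cost of the short part $v$ of a window $v\tau$. Since $\phi_v(i)\le\mathrm{opt}(v)+2\Lambda+\phi_\emptyset(j)$ for all $i,j$, summing the losses gives $(1-7\delta)X\le\mathrm{opt}(v)+2\Lambda$. The last request costs at most $m(\tau)+2\Lambda$. Since $\mathrm{opt}(v\tau)>L$, the whole window costs at most
$$\frac{\mathrm{opt}(v\tau)+4\Lambda}{1-7\delta}\le\frac{1+\delta/2}{1-7\delta}\,\mathrm{opt}(v\tau)\le(1+15\delta)\,\mathrm{opt}(v\tau).$$
An unfinished window only affects the additive constant. Thus $D\le1+15\delta<D$, a contradiction.

*Part 2: The adversary.* Fix $\phi$. Starting from $M$, repeatedly remove a state which witnesses that the remaining set is not closed. Number the states $1,\dots,k$ in order of removal. For each $i$ we obtain a short request $\tau_i$ with the following property: for each $j\ge i$, the step from $i$ to $j$ on $\tau_i$ has loss more than $\delta$ before some short word $u_{ij}$.

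A *guess* is a sequence $i_0>i_1>\dots>i_r$, with $r\ge0$, together with a state $j\ge i_r$. There are at most $k2^k$ guesses. Choose one uniformly, and let
$$U=\tau_{i_0}\tau_{i_1}\cdots\tau_{i_r}\,u_{i_rj}.$$
For every deterministic algorithm and start state $i$, some guess predicts its first states correctly. To find that guess, keep requesting the $\tau_h$ of the current state $h$ until the state number fails to decrease. For that guess the total loss exceeds $\delta$, and for all others it is non-negative. Since $\phi\ge\phi_\emptyset$,
$$\mathbb E\big[\text{cost on }U+\phi(\text{final state})\big]\ \ge\ \mathbb E\,\phi_U(i)+\frac{\delta}{k2^k}. \tag{3}$$

Now let $\phi^0=0$. Given $\phi^{h-1}$, let $U_h$ be its random word, and put $\phi^h=\mathbb E\,\phi^{h-1}_{U_h}$. Request $U_nU_{n-1}\cdots U_1$, with the words drawn independently. By (3) and induction, every online algorithm starting at $i$ has expected cost at least $\phi^n(i)+n\delta/(k2^k)$. An offline algorithm that follows a schedule attaining $\phi^{h-1}_{U_h}$ on each $U_h$ has expected cost at most $\phi^n(i)$.

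Each $U_h$ consists of at most $k+1$ short words, so it can be served at cost at most $(k+1)(L+\Lambda)\le9(k+1)\Lambda/\delta$. Letting $n\to\infty$ gives
$$R-1\ge\frac{\delta^2}{9k(k+1)2^k\Lambda}.$$
Substituting the value of $\delta$ completes the proof. $\square$

Two questions remain. We do not know whether the exponential dependence on $k$, or the dependence on $\Lambda$, is needed in Theorem 4. Nor do we know the exact supremum of $(D-1)/(R-1)$ over uniform systems with few states. Theorem 1 shows that it is finite, but its value is open even for the two states of the ice cream machine.

## References

[1] J. Abernethy, P. L. Bartlett, N. Buchbinder, and I. Stanton. A regularization approach to metrical task systems. In *Proc. Algorithmic Learning Theory (ALT)*, 2010.

[2] W. Bein, L. L. Larmore, and J. Noga. A better algorithm for uniform metrical task systems with few states. In *Proc. ISPAN*, 2005.

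[3] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11:2–14, 1994.

[4] A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39:745–763, 1992.

[5] S. Bubeck and Y. Rabani. Parametrized metrical task systems. arXiv:1904.03874, 2019.

[6] W. R. Burley and S. Irani. On algorithm design for metrical task systems. In *Proc. 6th Symp. on Discrete Algorithms (SODA)*, pages 420–429, 1995.

[7] M. Chrobak and L. L. Larmore. Metrical task systems, the server problem, and the work function algorithm. In *Online Algorithms: The State of the Art*, pages 74–94. Springer, 1998.

[8] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

[9] T. A. Henzinger, K. Prakash, and K. S. Thejaswini. Resolving nondeterminism with randomness. arXiv:2502.12872, 2025.

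[10] S. Irani and S. S. Seiden. Randomized algorithms for metrical task systems. *Theoretical Computer Science*, 194:163–182, 1998.

[11] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28:202–208, 1985.

[12] A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *Proc. 18th Symp. on Foundations of Computer Science (FOCS)*, pages 222–227, 1977.
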